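# The Cost of Learning Separate Penalty Parameters in an Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained optimization, augmented Lagrangian methods, multiple penalty parameters, complexity.

## Abstract

An augmented Lagrangian method may give each of $q$ blocks of constraints its own penalty weight. We ask how many subproblems it must solve if the weights are confined to a convex budget and good weights are not known in advance. For convex objectives and affine constraints, suppose the budget contains weights for which the method of multipliers converges at a fixed linear rate. We give an algorithm that stays within the budget and reduces the duality gap by a factor $e^{-L}$ in $O(L+q^{1/3}L^{2/3})$ inexactly solved subproblems. For a budget on the sum of the weights, this order is optimal among methods that see only subproblem solutions and change a multiplier only after its constraint has been violated. Such methods need $\Omega(q^{1/2}L)$ subproblems if they use a single penalty parameter. For nonconvex problems with two-sided quadratic bounds on the value function, globally solved subproblems and a budget enlarged by an absolute factor, the optimal order for deterministic methods of this kind is $L+q$.

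## 1 Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\qquad x\in\mathcal B=\{x\in\mathbb R^n \mid Ax-b\ge 0\}. \tag{1.1}$$

Conn, Gould, Sartenaer and Toint (1995) split $c$ into $q$ blocks $c_{[1]},\dots,c_{[q]}$, give each block a penalty parameter $\mu_j$, and minimize over $\mathcal B$ a sequence of functions

$$\Phi(x,\lambda,\rho)=f(x)+\lambda^Tc(x)+\frac12\sum_{j=1}^q\rho_j\|c_{[j]}(x)\|^2,\qquad \rho_j=1/\mu_j. \tag{1.2}$$

We call $\rho_j$ the *weight* of block $j$. Large weights make the subproblems hard, so they should go only to the blocks that need them. This idea goes back to Powell (1969). Conn et al. prove, under regularity assumptions, that their weights stay bounded, and Andreani, Birgin, Martínez and Schuverdt (2008) do the same for another rule. These results neither compare the weights found with the best ones nor bound the time taken to find them.

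We therefore ask the following question. *Suppose that a set $\mathcal D$ of affordable weight vectors contains an unknown one that gives fast convergence. How many subproblems must we solve if our own weights have to remain affordable?*

Let the aim be to reduce the duality gap by a factor $e^{-L}$. For a convex problem, $O(L)$ subproblems suffice when the good weights are known. When they are not, one can fix a vector in $\mathcal D$ that is at least $1/q$ times every other. Existing theory then gives $O(qL)$ subproblems, or $O(q^{1/2}L)$ by restarting the accelerated method of Güler (1992). We prove the following.

- For convex problems and any convex budget, $O(L+q^{1/3}L^{2/3})$ subproblems suffice (Theorem 4.4). In particular, the factor depending on $q$ disappears once $L\ge q$.
- When the budget bounds $\sum_j\rho_j$, this order cannot be improved by any *residual-based* method, even a randomized one. This class, defined in Section 5, includes the methods of Powell and of Conn et al. With a single penalty parameter, such methods need $\Omega(q^{1/2}L)$ subproblems (Theorem 5.1).
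- Suppose instead that the problem is nonconvex, that its value function has two-sided quadratic bounds, and that subproblems are solved globally. With a budget enlarged by an absolute factor, $O(L+q)$ subproblems suffice. For a budget on the sum, deterministic residual-based methods can do no better (Section 6).

Good diagonal scalings can be computed from explicit problem data (Giselsson and Boyd, 2015; Qu et al., 2022). In (1.1), however, the best weights depend on which linear constraints are active at the solution. For gradient descent in $d$ variables, Kunstner, Portella, Schmidt and Harvey (2023) obtain the rate of the best diagonal preconditioner up to a factor $\sqrt{2d}$. Gao, Chu, Ye and Udell (2024) and Zhang, Gao and Udell (2026) use online learning to scale gradient and splitting methods.

The closest work technically is on reweighted least squares. Christiano et al. (2011) and Ene and Vladu (2019) solve $\ell_\infty$ regression problems to fixed relative accuracy with about $m^{1/3}$ weighted solves, where $m$ is the number of weights. We borrow their idea of charging weight increases to a monotone energy. What we add is the treatment of general convex problems and budgets, a way to carry information across multiplier updates that yields $L^{2/3}$ in place of $L$, and the lower bounds. A related cube-root estimate for conjugate gradients is due to Spielman and Woo (2009).

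Section 2 fixes the assumptions and the benchmark. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 gives the lower bounds, Section 6 treats nonconvex problems, and Section 7 concludes.

## 2 The problem and related terminology

We assume the following throughout.

**AS1:** The functions $f$ and $c$ are continuously differentiable, and (1.1) has a global solution, with value $f_*$.

**AS2:** The budget $\mathcal D\subset\mathbb R^q_+$ is compact and convex, and contains the origin and a positive vector.

One example is the simplex $\{\rho\ge0\mid\sum_j\rho_j\le W\}$. If $c$ is affine with nonzero block Jacobians $J_j$, another is $\{\rho\ge0\mid\sum_j\rho_jJ_j^TJ_j\preceq WI\}$, which limits what the penalty adds to the Hessian.

Operations on weight vectors are componentwise. We write $\|u\|_\rho^2=\sum_j\rho_j\|u_{[j]}\|^2$, and $\rho u$ is the vector with blocks $\rho_ju_{[j]}$. In $\|\cdot\|_{1/\rho}$ we take $0/0=0$ and $t/0=\infty$ for $t>0$.

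The *centre* $\rho^\circ$ of $\mathcal D$ is the maximizer of $\sum_j\log\rho_j$ over $\mathcal D$. Its optimality condition is

$$\sum_j\rho_j/\rho_j^\circ\le q\qquad\text{for all }\rho\in\mathcal D. \tag{2.1}$$

Let $\ell(x,\lambda)=f(x)+\lambda^Tc(x)$. We measure progress by the duality gaps

$$E(\lambda,\rho)=f_*-\inf_{x\in\mathcal B}\Phi(x,\lambda,\rho),\qquad G(\lambda)=E(\lambda,\rho^\circ).$$

The function $E$ is nonnegative, convex and lower semicontinuous, and it is nonincreasing in $\rho$. Until Section 6 we also assume

**AS3:** $f$ is convex and $c$ is affine.

The multiplier set $\Lambda=\{\lambda\mid E(\lambda,0)=0\}$ is then nonempty. For $\rho>0$, Fenchel duality gives the classical identity (Rockafellar, 1973)

$$E(\lambda,\rho)=\min_\nu\left\{E(\nu,0)+\tfrac12\|\nu-\lambda\|_{1/\rho}^2\right\}. \tag{2.2}$$

Let $\hat\lambda$ be the unique minimizer. Expanding the squares shows that

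$$\Phi(x,\lambda,\rho)=\ell(x,\hat\lambda)-\tfrac12\|\hat\lambda-\lambda\|_{1/\rho}^2+\tfrac12\|\lambda+\rho c(x)-\hat\lambda\|_{1/\rho}^2 .$$

Hence, for $x\in\mathcal B$,

$$\tfrac12\|\lambda+\rho c(x)-\hat\lambda\|^2_{1/\rho}\le\Phi(x,\lambda,\rho)-\inf_{\mathcal B}\Phi(\cdot,\lambda,\rho). \tag{2.3}$$

Thus $\lambda\mapsto\hat\lambda$ is the exact step of the method of multipliers.

We call $\rho_*\ge0$ *adequate at level $\delta$* if, for every $\lambda$ with $E(\lambda,0)\le\delta$, some $\lambda_*\in\Lambda$ satisfies

$$\tfrac12\|\lambda-\lambda_*\|^2_{1/\rho_*}\le E(\lambda,0). \tag{2.4}$$

Up to constants, these are exactly the weights that one would choose with hindsight.

**Lemma 2.1** *Suppose that AS1 and AS3 hold and that $\rho>0$. If $\rho$ is adequate at level $\delta$, then $E(\hat\lambda,0)\le\frac34E(\lambda,0)$ whenever $E(\lambda,0)\le\delta$. Conversely, if $E(\hat\lambda,0)\le\frac14E(\lambda,0)$ for all such $\lambda$, then $2\rho$ is adequate at level $\delta$.*

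**Proof.** For the first part, take $\nu=(\lambda+\lambda_*)/2$ in (2.2). For the second, strong convexity in (2.2) gives $\|\hat\lambda-\lambda\|^2_{1/\rho}\le E(\lambda,0)$. The $k$-th exact step from $\lambda$, for $k\ge 0$, therefore has length at most $2^{-k}E(\lambda,0)^{1/2}$. The iterates converge to some $\lambda_*$, which is in $\Lambda$ by lower semicontinuity, and $\|\lambda-\lambda_*\|^2_{1/\rho}\le4E(\lambda,0)$. □

Adequate vectors exist at every level under the assumptions of Conn et al. that $f$ is twice continuously differentiable and that the Jacobian of $c$ has full row rank on the null space of the active linear constraints. Indeed, every small $u$ then equals $c(x)$ for some $x\in\mathcal B$ with $\ell(x,\lambda_*)=f_*+O(\|u\|^2)$. So $E(\cdot,0)$ grows quadratically near $\lambda_*$, and by convexity it does so on each level set. We shall need neither this rank condition nor uniqueness of the multiplier.

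## 3 Statement of the algorithm

The algorithm works in rounds of $T$ subproblems. Within a round the multipliers are frozen and the weights increase. The multipliers are then updated, and the weights return to a vector $z$ that records what has been learned. For $z>0$ and $\gamma\in[0,1]^q$, define

$$U(z,\gamma)=\mathop{\rm argmin}_{w\in\rho^\circ+\mathcal D}\ \sum_j\left[\left(1-\frac{\gamma_j}2\right)\frac{w_j}{z_j}-\log w_j\right]. \tag{3.1}$$

This multiplies each penalty parameter $1/z_j$ by $1-\gamma_j/2$ and projects the result back into the budget. It is a mirror descent step (Nemirovski and Yudin, 1983) for the logarithmic barrier.

**Algorithm 3.1**

**Step 0 [Initialization].** A vector $\lambda_0$ and an integer $T\ge1$ are given. Set $z_0=\rho^\circ$, $\varepsilon=1/(4\sqrt{q+T})$ and $s=0$.

**Step 1 [Inner iterations].** Set $\rho_1=z_s$. For $k=1,\dots,T$, perform Steps 1a and 1b.

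> **Step 1a [Solve a subproblem].** Find $x_k\in\mathcal B$ such that, with $c_k=c(x_k)$ and $\Phi_k=\Phi(x_k,\lambda_s,\rho_k)$,
> $$\Phi_k-\inf_{\mathcal B}\Phi(\cdot,\lambda_s,\rho_k)\le\tfrac12\varepsilon^2\|c_k\|_{\rho_k}^2. \tag{3.2}$$
> If $c_k=0$, stop. Otherwise set $y_k=\rho_kc_k$.
>
> **Step 1b [Increase the weights].** Let $\rho_{k+1}$ minimize $\|y_k\|^2_{1/\rho}$ over $\rho\in\rho_k+\mathcal D/T$, and set
> $$d_{k,j}=\|y_{k,[j]}\|^2\left(\frac1{\rho_{k,j}}-\frac1{\rho_{k+1,j}}\right).$$

**Step 2 [Update the multipliers].** Set $\lambda_{s+1}=\lambda_s+y_k$, where $k$ maximizes $\Phi_k+\frac14\|c_k\|^2_{\rho_k}$.

**Step 3 [Update the starting weights].** Set

$$\Delta_j=\sum_kd_{k,j},\qquad\Delta=\sum_j\Delta_j,\qquad\gamma_{s,j}=\min(1,T\Delta_j/\Delta),\qquad z_{s+1}=U(z_s,\gamma_s).$$

Increase $s$ by one and return to Step 1.

If the algorithm stops, then $x_k$ solves (1.1). Otherwise $\Delta>0$, because $\mathcal D$ contains a positive vector. Every weight vector lies in $\rho^\circ+2\mathcal D\subseteq3\mathcal D$, so (2.1) gives

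$$\rho^\circ\le\rho_k\le(2q+1)\rho^\circ. \tag{3.3}$$

The test (3.2) is of the relative type used by Rockafellar (1976). By (2.3), any minimizing sequence eventually passes it when $\lambda_s\notin\Lambda$. When $\lambda_s\in\Lambda$, any solution of (1.1) passes it.

Step 1b and (3.1) are convex problems in $q$ variables that do not evaluate $f$ or $c$. For the simplex, each reduces to a scalar equation. Step 1b then reads

$$\rho_{k+1,j}=\rho_{k,j}\max\left(1,\|c_{k,[j]}\|/\eta_k\right),$$

where $\eta_k$ is chosen to make the total increase $W/T$. As in the algorithm of Conn et al., a block keeps its weight when its violation is at most a tolerance $\eta_k$. Here the budget, rather than a preset schedule, determines the tolerance.

## 4 Convergence analysis

We begin with the update (3.1). The argument is the usual one for mirror descent.

**Lemma 4.1** *Suppose that AS2 holds. Let $z_0=\rho^\circ$ and $z_{s+1}=U(z_s,\gamma_s)$ for arbitrary $\gamma_s\in[0,1]^q$. Then, for every $r\in\rho^\circ+\mathcal D$,*

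$$\sum_{s<S}\sum_j\gamma_{s,j}\frac{r_j}{z_{s,j}}\le2\sum_j\frac{r_j-\rho_j^\circ}{\rho^\circ_j}+1.4\sum_{s<S}\sum_j\gamma_{s,j}.$$

**Proof.** Let $I(z)=\sum_j[r_j/z_j-1-\log(r_j/z_j)]\ge0$. Put $w=U(z,\gamma)$ and $t_j=(1-\gamma_j/2)w_j/z_j$. The optimality of $w$ in the direction $r-w$ gives

$$\sum_j\left[\left(1-\frac{\gamma_j}2\right)\frac{r_j}{z_j}-\frac{r_j}{w_j}\right]\ge\sum_j(t_j-1)\ge\sum_j\log t_j .$$

Therefore

$$I(z)-I(w)\ge\sum_j\left[\frac{\gamma_jr_j}{2z_j}+\log\left(1-\frac{\gamma_j}2\right)\right]\ge\sum_j\left[\frac{\gamma_jr_j}{2z_j}-0.7\gamma_j\right].$$

Now sum over $s$ and use $I(\rho^\circ)\le\sum_j(r_j/\rho_j^\circ-1)$. □

We write $G_s=G(\lambda_s)$. The next lemma shows that the quantity $\Delta$ is paid for by a decrease in this gap.

**Lemma 4.2** *Suppose that AS1–AS3 hold and that round $s$ is completed. Then, for $k=1,\dots,T$ and every $\lambda_*\in\Lambda$,*

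$$\|c_k\|^2_{\rho_k}\le4(G_s-G_{s+1}),\qquad G_{s+1}\le(\lambda_*-\lambda_s)^Tc_k,\qquad\Delta\le\tfrac92(G_s-G_{s+1}). \tag{4.1}$$

**Proof.** Put $E_k=E(\lambda_s,\rho_k)\le G_s$ and $h_k=\|c_k\|_{\rho_k}=\|y_k\|_{1/\rho_k}$. Let $\hat\lambda_k=\lambda_s+\hat y_k$ be the minimizer in (2.2) for $(\lambda_s,\rho_k)$. From (2.3) and (3.2),

$$\|y_k-\hat y_k\|_{1/\rho_k}\le\varepsilon h_k. \tag{4.2}$$

Take $\nu=\hat\lambda_k$ in (2.2) for the pair $(\lambda_s+y_k,\rho^\circ)$. Using (3.3), (4.2) and then (3.2), we find

$$\begin{aligned}G(\lambda_s+y_k)&\le E_k-\tfrac12(1-\varepsilon)^2h_k^2+\tfrac12(2q+1)\varepsilon^2h_k^2\\&\le f_*-\Phi_k-\tfrac12\left[(1-\varepsilon)^2-(2q+2)\varepsilon^2\right]h_k^2 .\end{aligned}$$

The bracket is at least $\frac12$, since $\varepsilon<0.18$ and $(2q+2)\varepsilon^2\le\frac18$. The choice made in Step 2 thus ensures that, for every $k$,

$$G_{s+1}\le f_*-\Phi_k-\tfrac14h_k^2\le E_k-\tfrac14h_k^2. \tag{4.3}$$

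This proves the first inequality in (4.1). The second follows from (4.3) and $\ell(x_k,\lambda_*)\ge f_*$.

For the third, let $d_k=\sum_jd_{k,j}$ and $w_k=1/\rho_k-1/\rho_{k+1}$, so that $0\le w_k\le1/\rho_k$. If $k<T$, taking $\nu=\hat\lambda_k$ in (2.2) for $(\lambda_s,\rho_{k+1})$ gives $E_{k+1}\le E_k-\frac12\|\hat y_k\|^2_{w_k}$. Hence

$$d_k=\|y_k\|^2_{w_k}\le2\|\hat y_k\|^2_{w_k}+2\varepsilon^2h_k^2\le4(E_k-E_{k+1})+8\varepsilon^2(G_s-G_{s+1}).$$

Also $d_T\le h_T^2\le4(E_T-G_{s+1})$ by (4.3). Summing, and using $8T\varepsilon^2\le\frac12$, completes the proof. □

The central step is to show that a round can make little progress only if the sum controlled by Lemma 4.1 is much larger than $T^3$.

**Lemma 4.3** *Suppose that AS1–AS3 hold and that $\rho_*\in\theta\mathcal D$, with $\theta\ge1$, is adequate at level $G_0$. Put $r=\rho^\circ+\rho_*/\theta$ and $\beta_s=\sum_j\gamma_{s,j}r_j/z_{s,j}$. If round $s$ is completed, then*

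$$G_{s+1}\le G_s\exp\left(-\frac1{578\,\theta\,(1+\beta_s/T^3)}\right).$$

**Proof.** We omit the index $s$ from $z$, $\gamma$ and $\beta$. By Lemma 4.2, $0<G_s\le G_0$.

Let $\nu$ be the minimizer in (2.2) for $(\lambda_s,\rho^\circ)$. Then $E(\nu,0)\le G_0$, so (2.4) provides some $\lambda_*\in\Lambda$ for $\nu$. Set $e=\lambda_*-\lambda_s$. The Cauchy–Schwarz inequality in each block gives

$$\|e\|^2_{1/(\rho^\circ+\rho_*)}\le\|\nu-\lambda_s\|^2_{1/\rho^\circ}+\|\lambda_*-\nu\|^2_{1/\rho_*}\le2G_s .$$

Since $\theta r\ge\rho^\circ+\rho_*$, it follows that

$$\|e\|^2_{1/r}\le2\theta G_s. \tag{4.4}$$

We shall bound an average of the numbers $e^Tc_k$. We treat separately the blocks in $F_k=\{j\mid\rho_{k+1,j}\ge2\rho_{k,j}\}$ and the other blocks.

*Blocks outside $F_k$.* As $r/2\in\mathcal D$, the point $\rho_k+r/(2T)$ is feasible in Step 1b. The optimality of $\rho_{k+1}$ gives

$$\frac1{2T}\sum_j\frac{r_j\|y_{k,[j]}\|^2}{\rho_{k+1,j}^2}\le\sum_j\frac{(\rho_{k+1,j}-\rho_{k,j})\|y_{k,[j]}\|^2}{\rho_{k+1,j}^2}\le d_k,$$

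where $d_k=\sum_jd_{k,j}$ as before. For $j\notin F_k$ we have $\|c_{k,[j]}\|\le2\|y_{k,[j]}\|/\rho_{k+1,j}$. Thus $\sum_{j\notin F_k}r_j\|c_{k,[j]}\|^2\le8Td_k$, and (4.4) yields

$$\sum_{j\notin F_k}\|e_{[j]}\|\,\|c_{k,[j]}\|\le4\sqrt{\theta G_sTd_k}. \tag{4.5}$$

*Blocks in $F_k$.* For these blocks,

$$\|c_{k,[j]}\|^2\le2d_{k,j}/\rho_{k,j}. \tag{4.6}$$

Let $H=\{j\mid\gamma_j=1\}$ and $\Gamma=2\beta/T>0$. Call $k$ *exceptional* if $r_j/\rho_{k,j}>\Gamma$ for some $j\in F_k\cap H$.

Suppose that block $j$ makes $p\ge1$ indices exceptional. At the last of them $\rho_{k,j}\ge2^{p-1}z_j\ge pz_j$, so $p<r_j/(\Gamma z_j)$. Summing over $H$ shows that at most $\beta/\Gamma=T/2$ indices are exceptional. The set $\mathcal K$ of the remaining indices therefore has $|\mathcal K|\ge T/2$.

Define $m_j=\Gamma$ for $j\in H$, and $m_j=r_j/z_j$ otherwise. Fix $j$, and let $k$ run through the members of $\mathcal K$ for which $j\in F_k$. The numbers $r_j/\rho_{k,j}$ start at no more than $m_j$, and each is at most half the one before. Their sum is thus at most $2m_j$. By (4.6) and the Cauchy–Schwarz inequality,

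$$\sum_{k\in\mathcal K:\ j\in F_k}\|c_{k,[j]}\|\le2\sqrt{\Delta_jm_j/r_j}.$$

Since $\Delta_j=\gamma_j\Delta/T$ for $j\notin H$, we have $\sum_j\Delta_jm_j\le\Gamma\Delta+\beta\Delta/T=3\beta\Delta/T$. Using (4.4) again,

$$\sum_{k\in\mathcal K}\sum_{j\in F_k}\|e_{[j]}\|\,\|c_{k,[j]}\|\le2\sqrt{6\theta G_s\Delta\beta/T}. \tag{4.7}$$

*Combining the bounds.* Average the inequalities $G_{s+1}\le e^Tc_k$ over $k\in\mathcal K$. From (4.5), (4.7), $\sum_kd_k=\Delta$ and $|\mathcal K|\ge T/2$, we obtain

$$G_{s+1}\le4\sqrt{\theta G_s\Delta}\left(\sqrt2+\sqrt{6\beta/T^3}\right).$$

The square of the last factor is at most $8(1+\beta/T^3)$. With $a=576\,\theta(1+\beta/T^3)$, the bound on $\Delta$ in (4.1) gives

$$2G_sG_{s+1}-G_s^2\le G_{s+1}^2\le aG_s(G_s-G_{s+1}).$$

Hence $G_{s+1}\le(1-1/(a+2))G_s$, and the result follows. □

We can now bound the number of subproblems.

**Theorem 4.4** *Suppose that AS1–AS3 hold and that $\rho_*\in\theta\mathcal D$, with $\theta\ge1$, is adequate at level $G_0$. Let $\kappa=\sum_j\rho_{*,j}/(\theta\rho_j^\circ)$, which is at most $q$. Algorithm 3.1 uses only weights in $3\mathcal D$. Unless it has stopped at a solution, after $S$ rounds and $N=ST$ subproblems it satisfies*

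$$G_S\le G_0\exp\left(-\frac N{1400\,\theta\,\big(T+\kappa/(NT)\big)}\right). \tag{4.8}$$

*In particular, let $L\ge1$, let $\bar\kappa>0$ be any upper bound on $\kappa$, such as $q$, and take $T=\lceil(\bar\kappa/L)^{1/3}\rceil$. Then the gap is reduced by a factor $e^{-L}$ within*

$$2801\,\theta\left(L+\bar\kappa^{1/3}L^{2/3}\right)$$

*subproblems.*

**Proof.** The bound $\kappa\le q$ is (2.1). Step 3 ensures that $\sum_j\gamma_{s,j}\le T$. By Lemma 4.1, the mean of $\beta_0,\dots,\beta_{S-1}$ is therefore at most $2\kappa/S+1.4T$. Lemma 4.3 and Jensen's inequality give

$$G_S\le G_0\exp\left(-\frac S{578\,\theta\,\big(2.4+2\kappa/(ST^3)\big)}\right),$$

which implies (4.8). For the last statement take $S=\lceil2800\,\theta L\rceil$. Then $\kappa/(ST^3)\le1$, and the fraction in (4.8) is at least $L$. □

The algorithm needs neither $\rho_*$ nor $\theta$. If $\rho_*\in\mathcal D$ and the budget must be respected exactly, we run it with $\mathcal D/3$ and apply the theorem with $\theta=3$.

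The gap also controls the primal iterates. In round $s$, (4.1) gives $\|c_k\|^2_{\rho^\circ}\le4G_s$, and (4.3) gives $-\lambda_*^Tc_k\le f(x_k)-f_*\le-\lambda_s^Tc_k$.

## 5 Lower bounds

We call a method *residual-based* if it has the following form. At iteration $k=1,2,\dots$, it chooses $\lambda_k$ and $\rho_k>0$. It then receives a global minimizer $x_k$ of $\Phi(\cdot,\lambda_k,\rho_k)$ over $\mathcal B$, together with $f(x_k)$ and $c(x_k)$. Its choices may be random, and may depend in any way on the dimensions, the partition and the earlier answers. The only restriction is that

$$\lambda_{k,i}=0\quad\text{unless } c_i(x_l)\ne0\text{ for some }l<k. \tag{5.1}$$

This is the analogue of the zero-respecting condition of Carmon, Duchi, Hinder and Sidford (2020). With exact subproblem solutions and zero initial multipliers, the class contains the methods of Powell and of Conn et al., Algorithm 3.1, and methods that damp or extrapolate the multiplier update.

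Our example adapts the chain of Nesterov (2004). As in Woodworth and Srebro (2016), a dead zone stops a proximal step from revealing the whole chain. Here the linear inequality constraints supply the dead zone.

**Theorem 5.1** *Let $N\ge1$, $W>0$ and $R\ge1$, and consider a residual-based method whose weights satisfy $\sum_j\rho_{k,j}\le RW$. There is a convex quadratic program, with $q$ blocks of $8N$ constraints each, that has the following properties. Some $\rho_*$ with $\sum_j\rho_{*,j}\le W$ is adequate at every level. With probability at least $\frac12$,*

$$E(\lambda_{N+1},\rho)\ge\frac1{16}\exp\left(-52N\sqrt{R\min(1,N/q)}\right)E(0,0) \tag{5.2}$$

*for all $\rho\ge0$ with $\max_j\rho_j\le RW/q$. If the method always gives all blocks the same weight, then $\min(1,N/q)$ may be replaced by $1/q$.*

**Proof.** Put $M=8N$, $a=W/\min(M,q)$, $\bar\rho=2RW/q$ and $\xi=\bar\rho/a$. Define $\zeta_0$ and $\zeta\in(0,1)$ by

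$$\zeta_0=1-\sqrt{\xi/(1+\xi)},\qquad\zeta^M=\min(\tfrac12,\zeta_0^M).$$

*The problem.* Fix block indices $j_1,\dots,j_M$, with repetitions allowed. The variables are $w_0,\dots,w_{M-1}$ and $v_{j,i}$, for $j\le q$ and $i\le M$. We write $w_M=0$ and $v_i=v_{j_i,i}$. The objective and the bounds are

$$f=-\zeta w_0+\sum_{i=1}^{M-1}(1-\zeta)\zeta^iw_i+\frac a2\sum_{i=1}^Mv_i^2,\qquad0\le w_{i-1}\le\frac{\zeta^i}{(1-\zeta)a}\quad(1\le i\le M).$$

The $i$-th constraint of block $j_i$ is $w_{i-1}-w_i+v_i=0$, and we call it *link $i$*. The $i$-th constraint of every other block $j$ is $v_{j,i}=0$.

Let $\lambda_*$ equal $\zeta^i$ on link $i$ and zero elsewhere. The feasible point with $v_i=-\zeta^i/a$ and $w_{i-1}=\sum_{l=i}^M\zeta^l/a$ is stationary for $\ell(\cdot,\lambda_*)$. It is therefore optimal, and $f_*=-\sum_i\zeta^{2i}/(2a)<0$. Minimizing $f$ over the bounds alone shows that

$$E(0,0)\le\frac{\zeta^2}{(1-\zeta)a}. \tag{5.3}$$

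Let $\rho_{*,j}=a$ if $j$ is one of the $j_i$, and $\rho_{*,j}=0$ otherwise. Then $\sum_j\rho_{*,j}\le W$. Adding any vector $u$ to the optimal $v$ gives a point of $\mathcal B$ at which $c=u$ and $\ell(\cdot,\lambda_*)\le f_*+\frac12\|u\|^2_{\rho_*}$. Optimizing over $u$ yields

$$E(\lambda,\rho)\ge\tfrac12\|\lambda-\lambda_*\|^2_{1/(\rho+\rho_*)}\qquad\text{for all }\lambda\text{ and all }\rho\ge0. \tag{5.4}$$

In particular, $\rho_*$ is adequate at every level.

*One subproblem.* Let $1\le t<M$. Suppose that $\lambda$ is supported on links $1,\dots,t-1$ and that link $t$ has weight $\omega\le\bar\rho$. Minimize $\Phi$ over $w_0,\dots,w_{t-1}$ and $v_1,\dots,v_t$, with all other variables held at zero.

Stationarity in $v_t$ shows that the residual of link $t$ is $aw_{t-1}/(a+\omega)$. Since $(1-\zeta)^2\ge\xi/(1+\xi)$,

$$\frac{\partial\Phi}{\partial w_t}=(1-\zeta)\zeta^t-\frac{a\omega}{a+\omega}w_{t-1}\ge(1-\zeta)\zeta^t-\frac\xi{1+\xi}\,\frac{\zeta^t}{1-\zeta}\ge0 .$$

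The derivatives in $w_i$, for $i>t$, are positive, and those in the remaining $v_{j,i}$ vanish. As $\Phi$ is strictly convex, this point is its unique minimizer over $\mathcal B$. It violates only links among $1,\dots,t$, and it does not depend on $j_{t+1},j_{t+2},\dots$.

*The whole run.* Draw $j_1,j_2,\dots$ independently and uniformly from $\{1,\dots,q\}$. Put $t_0=0$, and let $t_k$ be the first $i>t_{k-1}$ with $\rho_{k,j_i}\le\bar\rho$. Once $t_{k-1}\ge M$, simply put $t_k=t_{k-1}+1$.

By induction and (5.1), as long as $t_{k-1}<M$, the vector $\lambda_k$ is supported on the first $t_{k-1}$ links. Moreover $\rho_k$ depends only on $j_1,\dots,j_{t_{k-1}}$ and the method's own random choices. At least half of the blocks have weight at most $\bar\rho$, so each increment $t_k-t_{k-1}$ has conditional mean at most 2. Markov's inequality gives $t_N\le4N$ with probability at least $\frac12$. By averaging, the same holds for some fixed $j_1,\dots,j_M$.

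On this event, $\lambda_{N+1}$ vanishes on links $4N+1,\dots,8N$. Since $\rho_j+\rho_{*,j}\le a(1+\xi)$, (5.3) and (5.4) give

$$\frac{E(\lambda_{N+1},\rho)}{E(0,0)}\ge\frac{\zeta^{M}(1-\zeta^{M})}{2(1+\xi)(1+\zeta)}\ge\frac{\zeta_0^{M}}{16(1+\xi)}. \tag{5.5}$$

Now $1/\zeta_0=\sqrt{1+\xi}\,(\sqrt{1+\xi}+\sqrt\xi)$. Both $\log(1+\xi)$ and $\log(\sqrt{1+\xi}+\sqrt\xi)$ are at most $\sqrt\xi$. Hence $\zeta_0^M\ge e^{-12N\sqrt\xi}$, and the right-hand side of (5.5) is at least $\frac1{16}e^{-13N\sqrt\xi}$. As $\xi\le16R\min(1,N/q)$, this proves (5.2).

If all blocks have the same weight, take every $j_i=1$ and $a=W$ instead. Then $t_k=k$ and $\xi=2R/q$, and the same calculation applies. □

For $L\ge4$, a method that guarantees a reduction by $e^{-L}$ with probability above $\frac12$, for blocks of any size, therefore needs

$$N=\Omega\left(L/\sqrt R+(q/R)^{1/3}L^{2/3}\right).$$

With a single penalty parameter it needs $N=\Omega(L\sqrt{q/R})$.

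For comparison, apply Theorem 4.4 to the simplex of size $RW/3$, where $\theta\le3$ and $\kappa\le3q/R$. It gives $O(L+(q/R)^{1/3}L^{2/3})$ subproblems within the same budget. The upper and lower bounds agree for every fixed $R$, and they agree uniformly in $R$ when $L\le q/R$.

## 6 Nonconvex problems

Conn et al. motivate separate weights by differences in nonlinearity between the blocks. We now drop AS3, so that a block may also need weight to overcome negative curvature. We assume instead

**AS4:** The function $\Phi(\cdot,\lambda,\rho)$ attains its minimum over $\mathcal B$ whenever $\rho>0$, and there are $\lambda_*$ and $\rho_*\in\mathcal D$ such that

- (a) $\ell(x,\lambda_*)\ge f_*-\frac12\|c(x)\|^2_{\rho_*}$ for all $x\in\mathcal B$;
- (b) whenever $\|u\|^2_{\rho_*}\le2G(\lambda_0)$, some $x\in\mathcal B$ satisfies $c(x)=u$ and $\ell(x,\lambda_*)\le f_*+\frac12\|u\|^2_{\rho_*}$.

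Suppose, for example, that $\mathcal B$ is compact, the data are twice continuously differentiable, and the unique global solution satisfies the rank condition of Section 2 and the second-order sufficient conditions. Then (a) and (b) hold for all sufficiently large $\rho_*$. Part (a) is the exactness of the augmented Lagrangian (Rockafellar, 1974), and (b) follows from the implicit function theorem.

### 6.1 An upper bound

The following method keeps an *incumbent* $(\lambda^{\rm b},\rho^{\rm b})$, the pair with the largest subproblem value found so far.

**Algorithm 6.1**

**Step 0 [Initialization].** Solve the subproblem for $(\lambda_0,\rho^\circ)$ and make this pair the incumbent. Set $z=\rho^\circ$ and $K=2400$.

**Step 1 [Start a cycle].** Set $(\lambda,\rho)=(\lambda^{\rm b},\rho^{\rm b})$. Perform Step 2 twice, and then repeat Step 1.

**Step 2 [Solve and update].** Replace $\rho$ by $\rho/2+Kz$, and find a global minimizer $x$ of $\Phi(\cdot,\lambda,\rho)$ over $\mathcal B$. If $c(x)=0$, stop. If the minimum exceeds the incumbent's value, make $(\lambda,\rho)$ the incumbent. Then set

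$$\gamma_j=z_j\|c_{[j]}(x)\|^2/\|c(x)\|_z^2,\qquad z\leftarrow U(z,\gamma),\qquad\lambda\leftarrow\lambda+\rho c(x).$$

**Theorem 6.1** *Suppose that AS1, AS2 and AS4 hold. Algorithm 6.1 uses only weights in $4K\mathcal D$. Unless it has stopped at a global solution, after $S$ cycles it satisfies*

$$E(\lambda^{\rm b},\rho^{\rm b})\le2^{-(S-q)/2}\,G(\lambda_0).$$

**Proof.** The bound on the weights follows by induction from $z\in2\mathcal D$.

Write $c=c(x)$, and call a subproblem *deficient* if $\|c\|_{\rho_*}>\|c\|_\rho/20$. Let $r=\rho^\circ+\rho_*$. Since $\rho\ge Kz$, a deficient subproblem has

$$\sum_j\gamma_jr_j/z_j=\|c\|_r^2/\|c\|_z^2>K/400=6 .$$

We always have $\sum_j\gamma_j=1$. By Lemma 4.1 and (2.1), at most $(2q+2.8S)/6\le(q+S)/2$ subproblems are deficient. So at least $(S-q)/2$ cycles contain none. It suffices to show that each such cycle halves the incumbent's gap.

Consider first a subproblem that is not deficient. Put $e=\lambda_*-\lambda$, and suppose that $\|e\|_{1/(\rho'+\rho_*)}\le\sigma$ for some positive $\rho'\le2\rho$. From (a),

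$$0\le E(\lambda,\rho)\le e^Tc+\tfrac12\|c\|^2_{\rho_*}-\tfrac12\|c\|^2_\rho\le1.42\,\sigma\|c\|_\rho-0.498\|c\|_\rho^2 .$$

Hence

$$\|c\|_\rho\le3\sigma,\qquad E(\lambda,\rho)\le1.1\,\sigma^2. \tag{6.1}$$

Now consider a cycle with no deficient subproblem, and let the incumbent's gap at its start be $\sigma^2/2>0$. Put $e=\lambda_*-\lambda^{\rm b}$. For any $u$ with $\|u\|_{\rho^{\rm b}+\rho_*}=\sigma$, assumption (b) gives $\sigma^2/2\ge e^Tu-\sigma^2/2$. Thus $\|e\|_{1/(\rho^{\rm b}+\rho_*)}\le\sigma$, and (6.1) applies to the first subproblem of the cycle. Its solution $x$ therefore has $\|c\|_{\rho_*}\le t$, where $t=0.15\,\sigma$.

Take any $w$ with $\|w\|_{\rho+\rho_*}=t$. Then $\|c+w\|_{\rho_*}\le2t\le\sigma$, so (b) provides a point $x'$ with $c(x')=c+w$. Using (b) at $x'$ and (a) at $x$,

$$\begin{aligned}0\le\Phi(x',\lambda,\rho)-\Phi(x,\lambda,\rho)&\le\tfrac12\|c+w\|^2_{\rho_*}+\tfrac12\|c\|^2_{\rho_*}+\tfrac12\|w\|_\rho^2-(e-\rho c)^Tw\\&\le3t^2-(e-\rho c)^Tw .\end{aligned}$$

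The new multiplier error $e-\rho c$ thus satisfies $\|e-\rho c\|_{1/(\rho+\rho_*)}\le3t=0.45\,\sigma$. By (6.1), the gap of the second subproblem is at most $1.1(0.45\,\sigma)^2<\sigma^2/4$, as required. □

### 6.2 A matching lower bound

The term $q$ cannot be avoided, because a global minimizer may expose only one nonconvex block at a time.

**Theorem 6.2** *Let $W>0$, $R\ge1$ and $1\le N\le q/(10R)$. Consider a deterministic residual-based method whose weights satisfy $\sum_j\rho_{k,j}\le RW$. There is a smooth problem satisfying AS4 for the simplex of size $W$, and a choice of global minimizers of its subproblems, such that*

$$E(\lambda_k,\rho_k)\ge\tfrac12E(0,0)>0\qquad(k=1,\dots,N).$$

**Proof.** Let $a=W/N$ and let $V$ be a set of $N$ indices, to be chosen below. With variables $x,t\in\mathbb R^q$, take

$$f=-\frac a2\sum_{j\in V}t_j\sin^2x_j,\qquad c_{[j]}=x_j,\qquad\mathcal B=\Big\{(x,t)\ \Big|\ t\ge0,\ \sum_jt_j\le1\Big\}.$$

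Then $f_*=0$ and $E(0,0)=a/2$. Assumption AS4 holds for all $u$, with $\lambda_*=0$ and with $\rho_*$ equal to $a$ on $V$ and zero elsewhere.

At iteration $k$, add to $V$ an index $j_k\notin\{j_1,\dots,j_{k-1}\}$ of least weight. This weight is at most $2RW/q\le a/5$. By induction and (5.1), $\lambda_k$ vanishes outside $\{j_1,\dots,j_{k-1}\}$.

Since $\Phi$ is linear in $t$, some global minimizer has $t$ equal to zero or to a coordinate vector indexed by $V$. No index added later can do better than $j_k$, because its multiplier is also zero and its weight is no smaller. We may therefore return a global minimizer that is supported on $\{j_1,\dots,j_k\}$ and does not depend on the later choices. This continues the induction.

Finally, the point with $t_{j_k}=1$, $x_{j_k}=\pi/2$ and all other entries zero has $\Phi\le-a/2+a\pi^2/40<-a/4$. □

The problems of Theorem 5.1 also satisfy AS4. For them, any $\rho$ within the budget has $\rho_j\le8RNa$, so (5.5) holds for such $\rho$ with $1+8RN$ in place of $1+\xi$. The same bound applies to the earlier multipliers. Since $\log(1+8RN)\le3N\sqrt R$, every pair tried in the first $N$ iterations has gap at least $\frac1{16}e^{-52N\sqrt R}E(0,0)$.

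Consequently, for each fixed $R\ge4K$, the optimal number of subproblems for deterministic residual-based methods on this class is $\Theta(L+q)$.

## 7 Conclusion

Separate penalty parameters can be chosen from the subproblem solutions alone, at no more than a constant multiple of the cost of the best fixed weights. For convex problems, the price of not knowing those weights is $O(q^{1/3}L^{2/3})$ additional subproblems. Under the nonconvex assumption AS4 it is $O(q)$. Both orders are sharp for a budget on the sum of the weights, within the classes of methods stated in Sections 5 and 6.

These are bounds on the number of subproblems. They do not count the inner iterations or the work in Step 1b and (3.1). The constants are large and have not been optimized, and we report no numerical experiments. It remains open to determine the optimal order for each individual budget $\mathcal D$, and to obtain a nonconvex bound when the subproblems are solved only locally.
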